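# EXACT PALETTE CONSTRAINED TV-L1 APPROXIMATION IN METRIC COLOR SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For gray-scale images, restricting the TV-L1 model to a finite set of values containing those of the data does not raise its minimum. We ask which color distances have this property for every finite palette. A separable metric space has it if and only if every weighted median problem has a solution among its data points. A random lookup table then replaces thresholding. We then determine how restrictive this condition is. Consider such a metric on $\mathbb Z^m$ for which neighboring colors are at distance at most one and the balls of some radius larger than one have uniformly bounded cardinality. We prove that it grows at most logarithmically if $m=2$ and is bounded if $m\ge3$. No translation invariance is assumed, and the logarithmic rate is attained. We also prove that a compact metrizable color space admits such a metric, compatible with its topology, if and only if its topological dimension is at most one.

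**Key words.** total variation, TV-L1 model, exact relaxation, color images, maximum principle, Markov chains

**AMS subject classifications.** 68U10, 49Q20, 31C20, 60J10, 54F45

## 1. Introduction

The TV-L1 model does not need to invent gray values. Let the image $f$ take values in $\{f_1<\dots<f_n\}$. Yuan, Shi and Tai [20] showed that thresholding a minimizer of

$$\alpha\int_\Omega|u-f|\,dz+\int_\Omega|\nabla u| \tag{1.1}$$

once in each gap $(f_i,f_{i+1})$ gives another minimizer, with values in the same set. Thus (1.1) is an exact relaxation of the discrete constrained problem, whatever the palette is.

This fails for the Euclidean distance between colors. A fine mixture of red, green and blue is better approximated by a constant gray than by any image made of the three primaries. The distance, however, is a modeling choice. Let $(X,d)$ be a separable metric space of colors, let $\Omega=(0,1)^2$, and consider

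$$P(u):=\alpha\int_\Omega d(u,f)\,dz+\mathrm{TV}(u),\qquad u:\Omega\to X, \tag{1.2}$$

with the metric total variation of Section 2.1. We call $d$ **exact** if

$$\inf_{u:\Omega\to X}P(u)=\min_{u:\Omega\to F}P(u) \tag{1.3}$$

for every nonempty finite palette $F\subset X$, every image $f:\Omega\to F$ and every $\alpha>0$. Our question is: *which color distances are exact, and can an exact distance reflect how far apart two colors are?*

**Previous Works and Motivations.** Exactness on the real line is due to Chan, Esedoḡlu and Nikolova [4, 5] for binary images and to [20] for finite palettes. Darbon and Sigelle [7] treated pixel graphs. For one-dimensional signals with values in a circle, Storath, Weinmann and Unser [19] showed that it suffices to search among the data values and their antipodes.

For general label metrics, the usual approach fixes the palette. Karzanov [12] determined the graph metrics for which the metric relaxation of the 0-extension problem is exact. Lellmann, Lenzen and Schnörr [17] rounded relaxed partitions with a bounded loss. Random retractions, again with a loss, also underlie Lipschitz extension theory [16]. The theorem of [20] suggests fixing the color space instead, and asking for no loss on any palette.

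The resulting condition is Frostman's maximum principle for the kernel $-d$. Such principles are classical, both for finite kernels [6] and for convolution kernels [11]. For translation invariant metrics, the qualitative part of our lattice theorem is close to that theory and to Pólya's recurrence theorem. Our bounds assume no invariance, and we know of no earlier such bounds for general metrics satisfying the principle. Our topological result is in the spirit of the theory of energy forms on one-dimensional spaces [9], but concerns a different class of metrics. For example, the length metric of a tripod is a resistance metric and is not exact.

**Contributions.** Our results are as follows.

1. A separable metric is exact if and only if every weighted median problem has a solution among its data points. In that case a random map $X\to F$, chosen without looking at the image, almost surely rounds a given minimizer to a discrete global minimizer (Theorem 2.3).
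2. Let $d$ be exact on $\mathbb Z^m$ or on $\{0,\dots,L\}^m$. Suppose that neighbors are at distance at most $1$, and that open balls of some radius $\lambda>1$ contain at most $N$ colors. For $x\neq y$ and $\ell=|x-y|_\infty$, we prove
$$d(x,y)\le C(m,\lambda)\,N\,g_m(\ell),\qquad g_m(\ell):=\begin{cases}\ell,&m=1,\\ \log(1+\ell),&m=2,\\ 1,&m\ge3\end{cases} \tag{1.4}$$
(Theorem 3.2). Each order in $\ell$ is attained, and the assumption on balls cannot be dropped.
3. A compact metrizable space has a compatible exact metric if and only if its topological dimension is at most one (Theorem 4.4). In particular, no continuous metric on the RGB cube or on a chromaticity triangle is exact.

Exactness here means the equality (1.3). For general $X$ the energy (1.2) is not convex, and we make no claim about the cost of minimizing it.

## 2. Equivalent Conditions

### 2.1. The Metric Model

Images are Borel maps. Following the difference quotient approach of Korevaar and Schoen [13], put

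$$T_h(u):=\frac1{4h}\int_{S^1}\int_{\Omega\cap(\Omega-he)}d\big(u(z+he),u(z)\big)\,dz\,de,\qquad \mathrm{TV}(u):=\lim_{k\to\infty}T_{2^{-k}}(u).$$

The triangle inequality and the convexity of $\Omega$ give $T_h\le T_{h/2}$, so the limit is increasing. By slicing [2, §3.11], $\mathrm{TV}$ is the usual isotropic total variation when $X=\mathbb R$. For an image with finitely many values, it is the length of the interfaces weighted by the distance between the adjacent colors.

**Proposition 2.1.** *Let $F$ be finite. Every sequence of $F$-valued images with bounded $\mathrm{TV}$ has an almost everywhere convergent subsequence, and the minimum in (1.3) is attained.*

*Proof.* We may assume $|F|\ge2$. Let $\delta$ be the least positive distance in $F$. Each indicator $1_{\{u=y\}}$ has total variation at most $\mathrm{TV}(u)/\delta$, so compactness in $BV(\Omega)$ gives the subsequence. Each $T_h$ is continuous along it. Hence $\mathrm{TV}$ is lower semicontinuous, and the direct method applies. □

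### 2.2. The Minimum Principle and Its Dual Form

For a nonempty finite set $S\subset X$ and weights $w_y\ge0$, let $U_w(x):=\sum_{y\in S}w_y\,d(x,y)$. We say that $d$ satisfies the *minimum principle* if

$$\min_{s\in S}U_w(s)\le U_w(x)\qquad\text{for all }S,\ w\text{ and }x\in X. \tag{M}$$

This property passes to subsets of $X$. For a symmetric function $d$ vanishing on the diagonal, (M) with two equal weights is the triangle inequality.

**Proposition 2.2.** *Condition (M) holds if and only if, for every nonempty finite $S$ and every $x\in X$, there is a probability $\mu$ on $S$ such that*

$$\sum_{s\in S}\mu(s)\,d(s,y)\le d(x,y)\qquad\text{for all }y\in S. \tag{2.1}$$

*Proof.* Let $\mu$ and $w$ range over the probabilities on $S$. The minimax theorem gives

$$\min_\mu\max_w\sum_yw_y\Big(\sum_s\mu(s)d(s,y)-d(x,y)\Big)=\max_w\Big(\min_{s\in S}U_w(s)-U_w(x)\Big).$$

The two conditions say that the left and the right side, respectively, are nonpositive. □

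### 2.3. Global and Exact Optimums

**Theorem 2.3.** *For a separable metric space the following are equivalent.*

*(a) The metric $d$ is exact.*

*(b) The metric $d$ satisfies (M).*

*(c) For every nonempty finite $F\subset X$ there is a jointly measurable random map $r:X\to F$ which fixes $F$ pointwise and satisfies*

$$\mathbb E\,d(r(x),r(y))\le d(x,y)\qquad\text{for all }x,y\in X. \tag{2.2}$$

*If they hold, $f$ is $F$-valued and $u^*$ minimizes (1.2), then $r\circ u^*$ is almost surely a minimizer as well. If they fail, then for every $\alpha>0$ there are $F$ and $f:\Omega\to F$ for which some constant image has lower energy than all $F$-valued images.*

*Proof.* **(a) implies (b).** Suppose that $U_w(x)<\min_SU_w$, where $\sum w_y=1$. Fix $\alpha>0$ and take $F=S$. Let $f^{(k)}$ consist of vertical stripes of period $1/k$, in which the color $y$ occupies the proportion $w_y$. The constant image $x$ has energy $\alpha U_w(x)$.

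Assume that, for infinitely many $k$, some $F$-valued image $u_k$ has energy at most $\alpha U_w(x)$. By Proposition 2.1, a subsequence converges almost everywhere to an $F$-valued image $u$. The indicators $1_{\{f^{(k)}=y\}}$ converge weakly to $w_y$. Along the subsequence we therefore get

$$U_w(x)\ge\lim\int_\Omega d(u_k,f^{(k)})\,dz=\int_\Omega U_w(u)\,dz\ge\min_SU_w,$$

a contradiction. This also proves the last assertion of the theorem.

**(b) implies (c).** We may assume $|F|\ge2$. List a countable dense set without repetitions, starting with $F$ and continuing with $x_1,x_2,\dots$ Put $S_k=F\cup\{x_1,\dots,x_{k-1}\}$, and let $\mu_k$ satisfy (2.1) for $S_k$ and $x_k$. Draw independent points $s_k$ with laws $\mu_k$, and define

$$r(y):=y\quad(y\in F),\qquad r(x_k):=r(s_k).$$

Suppose that (2.2) holds on $S_k$. Since $s_k$ is independent of $r|_{S_k}$, for $y\in S_k$ we have

$$\mathbb E\,d(r(x_k),r(y))=\sum_s\mu_k(s)\,\mathbb E\,d(r(s),r(y))\le\sum_s\mu_k(s)\,d(s,y)\le d(x_k,y).$$

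By induction, (2.2) holds on the dense set.

For $x\in X$, let $q_j(x)$ be the first listed point within distance $2^{-j}$ of $x$. If $\delta$ is the least positive distance in $F$, then

$$\mathbb P\big(r(q_j(x))\ne r(q_{j+1}(x))\big)\le2^{1-j}/\delta .$$

By the Borel–Cantelli lemma, $r(q_j(x))$ is almost surely eventually constant. Define $r(x)$ as its limit when the limit exists, and as a fixed element of $F$ otherwise. This extends $r$ and is jointly measurable. Bounded convergence gives (2.2).

**(c) implies (a).** We have $r\circ f=f$. Fubini's theorem, (2.2) and monotone convergence yield

$$\mathbb E\,P(r\circ u)\le P(u) \tag{2.3}$$

for every image $u$, which proves (1.3). For a minimizer $u^*$ we always have $P(r\circ u^*)\ge P(u^*)$, so (2.3) forces equality almost surely. □

Inequality (2.3) also holds for inpainting, where the data term is integrated over a subset of $\Omega$. The necessity of (M) uses only that constant images have zero variation and that the compactness in Proposition 2.1 holds. The negative results below therefore apply to the usual vectorial total variations as well.

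### 2.4. The Associated Markov Chain

The probabilities in (2.1) are transition probabilities of a Markov chain, which may be reducible. A small change of the metric removes this difficulty. For $\eta>0$, let $d_\eta(x,y):=d(x,y)+\eta\,1_{\{x\ne y\}}$. For a chain $(\xi_n)$, write $\tau_Z$ for the first time $n\ge0$ in a set $Z$, and $\tau_x^+$ for the first time $n\ge1$ at $x$.

**Proposition 2.4.** *Assume (M). For every $\eta>0$ and every finite $S\subset X$ with $|S|\ge2$, there is an irreducible transition matrix $p$ on $S$ such that*

$$\sum_sp(x,s)\,d_\eta(s,y)\le d_\eta(x,y)\qquad(x,y\in S,\ x\ne y). \tag{2.4}$$

*For $x,y\in S$ and nonempty $Z\subset S\setminus\{y\}$, its chain satisfies*

$$\mathbb P_x(\tau_Z<\tau_y)\le d_\eta(x,y)/d_\eta(Z,y). \tag{2.5}$$

*Proof.* Fix $x$, and let $w$ be a probability on $S'=S\setminus\{x\}$. By (M) on the support of $w$, some $s$ has $w_s>0$ and $U_w(s)\le U_w(x)$. Thus

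$$\sum_yw_yd_\eta(s,y)=U_w(s)+\eta(1-w_s)<U_w(x)+\eta=\sum_yw_yd_\eta(x,y).$$

For $d_\eta$ and $S'$, the minimax value in the proof of Proposition 2.2 is therefore negative. Hence some probability $p(x,\cdot)$ on $S'$ satisfies (2.4) strictly for all $y\in S'$. After a small perturbation it is positive on all of $S'$, which gives irreducibility.

Finally, $d_\eta(\xi_{n\wedge\tau_y},y)$ is a nonnegative supermartingale, and optional stopping gives (2.5). □

This chain need not be reversible, and we have no bound on the lengths of its jumps. The arguments below use only irreducibility, (2.4) and (2.5).

## 3. Quantized Color Spaces

We compare an exact metric with the effective resistance $R$ of a graph whose edges have unit resistance. By Dirichlet's principle,

$$\sum_{\text{edges }\{x,y\}}(h(x)-h(y))^2\ge\frac1{R(o,v)}\qquad\text{if }h(o)=0,\ h(v)=1. \tag{3.1}$$

**Proposition 3.1.** *Let $S$ be a finite metric space satisfying (M), with $|S|\ge2$. Consider a connected graph on $S$, with degrees at most $D$, whose edges have $d$-length at most $1$. Suppose that $\lambda>1$ and that every open ball of radius $\lambda$ has at most $N$ points. Then there is $o\in S$ such that*

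$$d(o,v)\le2\lambda+1+8DN\,\frac{\lambda+1}{\lambda-1}\,R(o,v)\qquad\text{for all }v\in S. \tag{3.2}$$

*Proof.* Take the chain of Proposition 2.4 with $\eta=1$, and let $\pi$ be its stationary law. Put $\rho=d_1/2$ and $\kappa=(\lambda+1)/2$. Then (2.5) holds for $\rho$, the edges have $\rho$-length at most $1$, and

$$B(y):=\{s:\rho(s,y)<\kappa\}=\{s:d(s,y)<\lambda\}.$$

For $x\neq y$, let $t(x,y)=\mathbb E_x\tau_y+\mathbb E_y\tau_x$ be the commute time. During a commute from $x$ to $y$ and back, the expected number of visits to $s$ is $\pi(s)t(x,y)$. This holds for every finite irreducible chain [1, Ch. 2], and it implies

$$\mathbb E_x\#\{n<\tau_y:\xi_n=s\}\le\pi(s)\,t(x,y),\qquad \pi(x)\,\mathbb P_x(\tau_y<\tau_x^+)=\frac1{t(x,y)}. \tag{3.3}$$

Choose an edge $\{o,o'\}$ whose commute time $t_*$ is largest among all edges. Fix $v$ and put $\Delta=\rho(o,v)$. If $\Delta<2\kappa$, then $d(o,v)\le2\lambda+1$ and (3.2) holds. So assume $\Delta\ge2\kappa>2$. We bound $t(o,v)$ from both sides.

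**Step 1: a lower bound.** Set

$$a=\mathbb P_o(\tau_v<\tau_{o'}\wedge\tau_o^+),\qquad b=\mathbb P_o(\tau_{o'}<\tau_v\wedge\tau_o^+).$$

Decomposing the path into excursions from $o$ and using (2.5), we find

$$\frac a{a+b}=\mathbb P_o(\tau_v<\tau_{o'})\le\frac1{\Delta-1}.$$

Thus $a\le b/(\Delta-2)$. Also $\mathbb P_{o'}(\tau_v<\tau_o)\le1/\Delta$ by (2.5). Therefore

$$\mathbb P_o(\tau_v<\tau_o^+)\le a+\frac b\Delta\le\frac{2b}{\Delta-2}\le\frac2{\Delta-2}\,\mathbb P_o(\tau_{o'}<\tau_o^+).$$

By (3.3),

$$\frac{t_*}{t(o,v)}\le\frac2{\Delta-2}. \tag{3.4}$$

**Step 2: an energy identity.** Let $h(s)=\mathbb P_s(\tau_v<\tau_o)$, and write $ph(s)=\sum_{s'}p(s,s')h(s')$. Then $h(o)=0$, $h(v)=1$, and $ph=h$ elsewhere. Define

$$\Gamma(s):=\sum_{s'}p(s,s')\big(h(s')-h(s)\big)^2 .$$

Stationarity and (3.3) give

$$\sum_s\pi(s)\Gamma(s)=2\sum_s\pi(s)h(s)\big(h(s)-ph(s)\big)=2\pi(v)\,\mathbb P_v(\tau_o<\tau_v^+)=\frac2{t(o,v)}. \tag{3.5}$$

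**Step 3: the energy near an edge.** Orient the edges arbitrarily, and let $(x,y)$ be one of them. The ball $B(y)$ contains $x$. It does not contain both $o$ and $v$, because $\Delta\ge2\kappa$.

Put $g=h$ if $v\notin B(y)$, and $g=1-h$ otherwise. Then $g\ge0$. On $B(y)$ we have $pg=g$, except possibly at one point, where $g=0$. Consequently,

$$pg\ge g\qquad\text{and}\qquad p(g^2)-g^2=\Gamma\qquad\text{on }B(y).$$

Start the chain at $x$, and let $\tau$ be the first time it hits $y$ or leaves $B(y)$. By (2.5), $\mathbb P_x(\xi_\tau=y)\ge1-1/\kappa$. Optional stopping gives $\mathbb E_xg(\xi_\tau)\ge g(x)\ge0$. Hence

$$\begin{aligned}(1-1/\kappa)\big(h(y)-h(x)\big)^2&\le\mathbb E_x\big(g(\xi_\tau)-g(x)\big)^2\le\mathbb E_x\,g(\xi_\tau)^2-g(x)^2\\&=\mathbb E_x\sum_{n<\tau}\Gamma(\xi_n)\le t_*\sum_{s\in B(y)}\pi(s)\Gamma(s).\end{aligned}$$

The last inequality follows from $\tau\le\tau_y$, (3.3) and the choice of $t_*$.

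**Step 4: summation.** Each $s$ belongs to at most $N$ of the balls $B(y)$, and each $y$ is the head of at most $D$ edges. Sum Step 3 over the edges and apply (3.1), (3.5) and (3.4):

$$\frac{1-1/\kappa}{R(o,v)}\le\frac{2DN\,t_*}{t(o,v)}\le\frac{4DN}{\Delta-2}.$$

Since $d(o,v)=2\Delta-1$ and $\kappa/(\kappa-1)=(\lambda+1)/(\lambda-1)$, this gives (3.2). □

**Theorem 3.2.** *Let $d$ be an exact metric on $Q=\mathbb Z^m$ or $Q=\{0,\dots,L\}^m$. Suppose that lattice neighbors are at distance at most $1$. Suppose also that, for some $\lambda>1$, every open ball of radius $\lambda$ contains at most $N$ points. Then (1.4) holds for all distinct $x,y\in Q$, with a constant depending only on $m$ and $\lambda$.*

*Proof.* Choose a lattice cube $S\subset Q$ of side $\ell=|x-y|_\infty$ containing $x$ and $y$. It satisfies (M) by Theorem 2.3. In its nearest neighbor graph, the effective resistance between any two vertices is at most $C_mg_m(\ell)$ [18, Ch. 2]. Apply Proposition 3.1 with $D=2m$, and use $d(x,y)\le d(o,x)+d(o,y)$. □

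**Corollary 3.3.** *Let $d$ be a metric on $\mathbb Z^m$ which is bounded on pairs of neighbors and tends to infinity uniformly as $|x-y|\to\infty$. If $m\ge3$, then $d$ is not exact. If $m=2$ and $d$ is exact, then $d(x,y)=O(\log(1+|x-y|))$.*

*Proof.* After rescaling $d$, the assumptions of Theorem 3.2 hold with $\lambda=2$ and some finite $N$. □

## 4. Continuous Color Spaces

### 4.1. The Obstruction in Dimension Two

The idea is that the chain of Proposition 2.4 commutes many times between any two close colors. In two dimensions, this would force a bounded supermartingale to oscillate too much.

**Proposition 4.1.** *Let $X$ be a compact metric space satisfying (M), and let $A_1,A_2\subset X$ be nonempty and closed. Then the image of*

$$\Phi(x):=\big(d(x,A_1),\,d(x,A_2)\big)$$

*has zero area in $\mathbb R^2$.*

*Proof.* The set $A=A_1\cup A_2$ is mapped into the coordinate axes. Its complement is a countable union of compact sets $H$, each of which satisfies $d(H,A)\ge c$ and $\operatorname{diam}H\le c/4$ for some $c>0$. Suppose that one of them has $a:=|\Phi(H)|>0$. Fix $0<\varepsilon\le c/4$.

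**Step 1: many close pairs.** Cover $H$ by finitely many compact subsets $H_i$ of diameter at most $\varepsilon$. Partition $\Phi(H)$ into Borel sets $Y_i\subset\Phi(H_i)$. Translations are continuous in $L^1$, so for some $\delta>0$ the set

$$Y=\bigcup_i\big(Y_i\cap(Y_i-\delta e_1)\big)$$

has area at least $a/2$. Take a maximal subset of $Y$ with mutual distances at least $\delta$. If it has $n$ points, then $n\delta^2\ge a/(2\pi)$. We obtain points $x_j,y_j\in H$, $1\le j\le n$, such that

$$d(x_j,y_j)\le\varepsilon,\qquad|\Phi(x_j)-\Phi(y_j)|=\delta,\qquad|\Phi(x_i)-\Phi(x_j)|\ge\delta\quad(i\ne j). \tag{4.1}$$

**Step 2: an upper bound on oscillations.** Let $S$ consist of these points together with, for each of them, a nearest point of $A_1$ and a nearest point of $A_2$. Put $Z=S\cap A$. Run the chain of Proposition 2.4 with $\eta=\varepsilon$, starting at $x_1$ and stopping at $\tau_Z$.

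Let $\Psi=(\Psi_1,\Psi_2)$, where $\Psi_i(s)=d_\varepsilon(s,S\cap A_i)$. On $S\setminus Z$ we have $\Psi=\Phi+(\varepsilon,\varepsilon)$, so (4.1) also holds for $\Psi$. Applying (2.4) with $y$ a nearest point of $S\cap A_i$ shows that $p\Psi_i\le\Psi_i$ on $S\setminus Z$.

With $b=\operatorname{diam}X+c$, the process $V_k=b-\Psi_i(\xi_{k\wedge\tau_Z})$ is thus a submartingale in $[0,b]$. For stopping times $\sigma\le\sigma'$ we have $\mathbb E[V_\sigma(V_{\sigma'}-V_\sigma)]\ge0$, and hence

$$\mathbb E(V_{\sigma'}-V_\sigma)^2\le\mathbb EV_{\sigma'}^2-\mathbb EV_\sigma^2 .$$

Telescoping gives, for any stopping times $\sigma_1\le\sigma_1'\le\sigma_2\le\dots\le\tau_Z$,

$$\mathbb E\sum_k\big|\Psi(\xi_{\sigma_k'})-\Psi(\xi_{\sigma_k})\big|^2\le2b^2. \tag{4.2}$$

**Step 3: a lower bound on oscillations.** Consider the first visit to $x_j$, the next visit to $y_j$, the next visit to $x_j$, and so on. Let $N_j$ count the passages from $x_j$ to $y_j$ in this sequence that are completed before $\tau_Z$.

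By (2.5), the chain reaches $x_j$ before $Z$ with probability at least $1/2$. Each later passage, in either direction, succeeds with conditional probability at least $1-q$, where $q=2\varepsilon/c\le1/2$. Therefore

$$\mathbb EN_j\ge\frac12\sum_{k\ge0}(1-q)^{2k+1}\ge\frac1{8q}=\frac c{16\varepsilon}. \tag{4.3}$$

Put $\sigma_0'=0$. Let $\sigma_k$ be the first time from $\sigma_{k-1}'$ on at which the chain is in $\{x_1,\dots,x_n\}$. Let $\sigma_k'$ be the first later time at which $|\Psi(\xi)-\Psi(\xi_{\sigma_k})|\ge\delta$. Both times are capped at $\tau_Z$.

A completed passage from $x_j$ to $y_j$ starts in some interval $[\sigma_k,\sigma_k')$. The separation in (4.1) forces $\xi_{\sigma_k}=x_j$. The interval then ends no later than the passage does, so its increment has size at least $\delta$. In particular, distinct passages give distinct indices $k$. Combining (4.2) and (4.3),

$$2b^2\ge\delta^2\sum_j\mathbb EN_j\ge\frac{n\delta^2c}{16\varepsilon}\ge\frac{ac}{32\pi\varepsilon}.$$

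The numbers $a,b,c$ do not depend on $\varepsilon$. Letting $\varepsilon\to0$ gives a contradiction. □

### 4.2. A Construction in Dimension One

For the converse we use a space of the type introduced by Laakso [14]; see [3] for Markov processes on such spaces. Its Green kernels satisfy a maximum principle, but are not constant on the diagonal. We superpose infinitely many of them to make the diagonal constant.

Let $\mathcal M=[0,1]\times\{\pm1\}^{\mathbb N}$. For $j\ge1$, let $W_j\subset\mathbb R$ be the set of odd multiples of $4^{-j}$. These sets are pairwise disjoint. For finite $T\subset\mathbb N$, write

$$W_T=\bigcup_{j\in T}W_j,\qquad\chi_T(a)=\prod_{j\in T}a_j .$$

Let $O\subset\mathbb R$ be a finite union of bounded open intervals. If $t\le s$ lie in the same component $(l,l')$ of $O$, put

$$G_O(t,s)=G_O(s,t):=\frac{(t-l)(l'-s)}{l'-l},$$

and put $G_O=0$ otherwise. This kernel is continuous, and $0\le G_O(t,s)\le G_O(t,t)$. Its diagonal is at most a quarter of the length of the corresponding component.

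For an open interval $J\subset(-1,2)$ and points $x=(t,a)$, $y=(s,b)$ of $\mathcal M$, define

$$K_J(x,y):=\sum_{T\text{ finite}}\chi_T(a)\chi_T(b)\,G_{J\setminus W_T}(t,s),\qquad\beta_J(t):=K_J(x,x). \tag{4.4}$$

There are $2^{j-1}$ terms with $\max T=j$, each of size at most $4^{-j}/2$. Their total size is at most $2^{-j}/4$. Thus $K_J$ is continuous, and $|K_J(x,y)|\le\beta_J(t)$.

**Proposition 4.2.** *Let $K$ be a finite nonnegative combination of the kernels $K_J$. For every nonempty finite $S\subset\mathcal M$ and weights $w_y\ge0$, the function $\sum_{y\in S}w_yK(\cdot,y)$ attains its maximum on $S$.*

*Proof.* By passing to the limit, it suffices to treat the sums (4.4) truncated to $T\subset\{1,\dots,k\}$.

Take $2^k$ copies of $[-2,3]$, indexed by $a\in\{\pm1\}^k$. Identify $(t,a)$ with $(t,a')$ when $t\in W_j$, $j\le k$, and $a,a'$ differ only in coordinate $j$. The result is a compact connected metric graph. The truncated function $\phi=K_J(\cdot,y)$ is well defined and piecewise linear on it, because the terms with $j\in T$ vanish at $t\in W_j$.

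Let $\mathcal L\phi(x)$ denote the sum of the outgoing slopes of $\phi$ at $x$. At a point $t\in J\setminus W_T$, the two outgoing slopes of $G_{J\setminus W_T}(\cdot,s)$ sum to $-1_{\{t=s\}}$. If $t\in J$ lies in none of $W_1,\dots,W_k$, it follows that

$$\mathcal L\phi(x)=-1_{\{t=s\}}\sum_T\chi_T(a)\chi_T(b)=-2^k\,1_{\{x=y\}},$$

where equality of points is understood in the graph. If $t\in J\cap W_j$, we add the slopes in the two identified copies. The terms with $j\in T$ cancel and the others double, which gives the same result.

Thus $\mathcal L\phi\le0$ over $J$, while $\phi=0$ elsewhere. If the minimum of $\phi$ were negative, all outgoing slopes would vanish at each minimum point. The set of minimum points would then be open and closed, contradicting connectedness. So $\phi\ge0$, and consequently $\mathcal L\phi\ge0$ at the points not over $J$.

We have shown that $\mathcal L\phi\ge0$ away from $y$. The function in the statement therefore has nonnegative $\mathcal L$ away from $S$. If it had no maximum point in $S$, its set of maximum points would again be open and closed, which is impossible. □

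**Proposition 4.3.** *There is a continuous pseudometric $d_{\mathcal M}$ on $\mathcal M$ satisfying (M) such that*

$$d_{\mathcal M}\big((t,a),(s,b)\big)=0\iff t=s\ \text{ and }\ a_j=b_j\text{ whenever }t\notin W_j. \tag{4.5}$$

*Proof.* **Step 1: the shape of $\beta_J$.** Let $|J|=4^{-k}$ with $k\ge1$. Separating the sets $T\subset\{1,\dots,k\}$ from the others gives

$$\beta_J\le2^k\,\frac{4^{-k}}4+\sum_{j>k}\frac{2^{-j}}4=2^{-k-1}.$$

The interval $J$ contains at most one point of $4^{-k}\mathbb Z$, so it meets at most one of $W_1,\dots,W_k$. Hence at least $2^{k-1}$ terms of $\beta_J(t)$ equal $G_J(t,t)$, which is at least $3|J|/16$ on the closed middle half of $J$. The function $\varphi_J=2^{k+1}\beta_J$ therefore takes values in $[0,1]$, vanishes outside $J$, and is at least $3/16$ on that middle half.

**Step 2: a constant diagonal.** Let $e$ be continuous and positive on $[0,1]$. Take the intervals $J$ of length $4^{-k}$ whose centers $t_J$ range over $[0,1]\cap\frac124^{-k}\mathbb Z$. Their middle halves cover $[0,1]$, and each point lies in at most two of the intervals. For large $k$ we have $e/2\le e(t_J)\le2e$ on $J\cap[0,1]$. Therefore

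$$\frac3{256}\,e\le\frac18\sum_Je(t_J)\varphi_J\le\frac12\,e. \tag{4.6}$$

Put $J_0=(-1,2)$, and choose $c_0>0$ such that $e=1-c_0\beta_{J_0}$ is positive. Subtract the middle expression in (4.6) from $e$, and repeat with the remainder. The remainders stay positive and tend to zero geometrically. We obtain intervals $J_i$ and numbers $c_i>0$ with

$$\sum_{i\ge0}c_i\beta_{J_i}=1\quad\text{uniformly on }[0,1].$$

**Step 3: the distance.** Define $d_{\mathcal M}=1-\sum_ic_iK_{J_i}$. The series converges uniformly. Hence $d_{\mathcal M}$ is continuous and symmetric, and it vanishes on the diagonal. By Proposition 4.2 it satisfies (M), and therefore the triangle inequality. Writing $G_{i,T}=G_{J_i\setminus W_T}$, we have

$$d_{\mathcal M}(x,y)=\sum_ic_i\sum_T\Big[\tfrac12G_{i,T}(t,t)+\tfrac12G_{i,T}(s,s)-\chi_T(a)\chi_T(b)\,G_{i,T}(t,s)\Big].$$

Every bracket is nonnegative. If $t\ne s$, the bracket with $i=0$ and $T=\emptyset$ is positive. If $t=s\notin W_j$ and $a_j\ne b_j$, the bracket with $i=0$ and $T=\{j\}$ is positive. In the remaining case, each $T$ has either $t\in W_T$ or $\chi_T(a)=\chi_T(b)$, so all brackets vanish. This proves (4.5). □

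### 4.3. The Characterization

We use two classical facts about a compact metrizable space $X$.

- (Eilenberg–Otto; see [8, Theorem 1.7.9].) We have $\dim X\le1$ if and only if, for any two pairs $(A_1,B_1)$, $(A_2,B_2)$ of disjoint closed sets, there are disjoint closed sets $L_1,L_2$ such that $L_i$ separates $A_i$ from $B_i$.
- (Hurewicz [10].) If $\dim X\le1$, there is a continuous map $\theta:X\to[0,1]$ with totally disconnected fibers.

**Theorem 4.4.** *A compact metrizable space admits an exact metric inducing its topology if and only if its topological dimension is at most one.*

*Proof.* Let $d$ be exact and compatible. Take two pairs $(A_i,B_i)$ as above. We may assume that all four sets are nonempty, since otherwise one separator can be taken empty. By Theorem 2.3 and Proposition 4.1, there is a point $(\gamma_1,\gamma_2)\notin\Phi(X)$ with $0<\gamma_i<d(A_i,B_i)$. The sets $L_i=\{x:d(x,A_i)=\gamma_i\}$ are disjoint separators, so $\dim X\le1$.

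Conversely, suppose that $\dim X\le1$, and take $\theta$ as above. Consider pairs $(I,\psi)$, where $I\subset\mathbb R$ is an open interval and $\psi:\theta^{-1}(I)\to\{\pm1\}$ is continuous.

Any two distinct points of a fiber $\theta^{-1}(t)$ are distinguished by such a pair. Indeed, split the fiber into two disjoint compact sets, each containing one of the points, and take disjoint open neighborhoods of these sets. By compactness, the neighborhoods cover $\theta^{-1}(I)$ for a small interval $I\ni t$.

Being distinguished by a given pair is an open condition in $X\times X$. By the Lindelöf property, countably many pairs suffice. List them as $(I_j,\psi_j)$, $j\ge1$, repeating each one infinitely often. Put $a_j(x)=\psi_j(x)$ if $\theta(x)$ lies in a component of $\mathbb R\setminus W_j$ contained in $I_j$, and put $a_j(x)=1$ otherwise. Then $a_j$ is locally constant on $\theta^{-1}(\mathbb R\setminus W_j)$. Define

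$$\iota(x):=\big(\theta(x),(a_j(x))_j\big)\in\mathcal M,\qquad d(x,y):=d_{\mathcal M}(\iota(x),\iota(y)).$$

This pseudometric satisfies (M).

Let $x\ne y$. If $\theta(x)\ne\theta(y)$, then $d(x,y)>0$ by (4.5). If both values equal $t$, take a pair distinguishing $x$ and $y$. For a sufficiently late occurrence $j$ of this pair, $t\notin W_j$ and the component of $\mathbb R\setminus W_j$ containing $t$ lies in $I_j$. Then $a_j(x)\ne a_j(y)$, and again $d(x,y)>0$. So $d$ is a metric.

Finally, let $x_n\to x$ in $X$. Every limit point of $\iota(x_n)$ in the compact space $\mathcal M$ has first coordinate $\theta(x)$. It also has $j$th sign $a_j(x)$ whenever $\theta(x)\notin W_j$. By (4.5) and continuity, $d(x_n,x)\to0$. The identity map $X\to(X,d)$ is thus a continuous bijection from a compact space, hence a homeomorphism. The metric $d$ is exact by Theorem 2.3. □

**Corollary 4.5.** *Let $m\ge2$, and let $d$ be any continuous metric on $[0,1]^m$, or on a compact topological $m$-manifold. For every $\alpha>0$ there are a finite palette $F$ and an $F$-valued image $f$ such that no $F$-valued image minimizes (1.2).*

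*Proof.* A continuous metric on a compact space induces its topology. Apply Theorem 4.4 and the last assertion of Theorem 2.3. □

## 5. Examples

### 5.1. Gray Values and Hues

On the line, and on a circle with arc length, each function $d(\cdot,y)$ with $y\in S$ is concave between consecutive points of $S$. On the line it is also monotone outside the convex hull of $S$. So (M) holds in both cases. In particular, the antipodes used in [19] are not needed, since (2.2) applies to discrete signals as well.

On the line, (2.2) forces the rounding of [20]. Let $f_i<x<f_{i+1}$. Testing (2.2) against both endpoints shows that $r(x)\in\{f_i,f_{i+1}\}$ almost surely and that $\mathbb E\,r(x)=x$. For $x<y$ in this gap we then have $\mathbb E|r(y)-r(x)|\le\mathbb E(r(y)-r(x))$, so $r(x)\le r(y)$ almost surely. Up to null sets, $r$ is therefore thresholding at a uniformly distributed point of the gap.

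### 5.2. Sharpness of the Lattice Bounds

For $m=1$, the usual distance attains the order in (1.4).

For $m=2$, let $\mathfrak a$ be the potential kernel of simple random walk [15, Ch. 4]. It is even, vanishes at $0$, and is positive and harmonic elsewhere. It equals $1$ at the neighbors of $0$ and satisfies $\mathfrak a(x)=\frac2\pi\log|x|+O(1)$ at infinity. Put $d(x,y)=\mathfrak a(x-y)$.

For $w\ne0$, the function $U_w$ tends to infinity and is harmonic outside $S$. A minimum point outside $S$ has only minimum points as neighbors. Since the lattice is connected, some minimum point lies in $S$. Hence $d$ is an exact metric which satisfies the assumptions of Theorem 3.2 and grows logarithmically.

For $m\ge3$, let $G$ be the Green function of simple random walk [15, Ch. 4], and put $d(x,y)=G(0)-G(x-y)$. For $w\ne0$, the function $U_w$ is harmonic outside $S$ and stays below its limit at infinity. The same argument gives (M). Neighbors are at distance $1$, and distances tend to $G(0)>1$. The assumptions of Theorem 3.2 therefore hold for every $1<\lambda<G(0)$.

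### 5.3. The Assumption on Balls

On $\mathbb Z^m$ with $m\ge2$, let

$$d(x,y)=\tfrac12\big(|x_1-y_1|+1_{\{x\ne y\}}\big).$$

Choosing a point in the support of $w$ whose first coordinate is a weighted median proves (M). This exact metric has neighbors at distance at most $1$ and grows linearly in the first channel. It does not measure the size of differences in the other channels, and its balls of radius larger than $1$ are infinite. Thus the assumption on balls in Theorem 3.2 cannot be dropped.

## 6. Conclusions

The exact rounding theorem of [20] extends to precisely those separable metric spaces which satisfy the minimum principle. Among compact color spaces, a compatible metric of this kind exists exactly in topological dimension at most one. On a lattice, suppose that neighbor distances are at most one and that balls of some larger radius have uniformly bounded cardinality. Then an exact distance can grow linearly with one channel and logarithmically with two, while with three or more channels it must stay bounded. We have not determined the optimal dependence on $N$ in (1.4).
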